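\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\per{\mathrm{per}}

\title{A short proof of existence for the best first band\\ in an inverse Hill's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with the least-squares approximation of a target function by the first band of a Hill's operator. Bakhta, Ehrlacher and Gontier proved that an optimal potential exists among the periodic measures bounded from below by $-B$, provided $B$ is large enough. We give a short and self-contained proof, based on one variational inequality and on the Kronig--Penney formula. It also shows that no condition on $B$ is needed.
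\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the existence theory for an inverse band structure problem. The spectrum of a Hill's operator $-\frac{d^2}{dx^2}+V$, with $V$ real and $2\pi$-periodic, is described by its band functions. The lowest one, $q\mapsto\varepsilon^V_q$, gives the least energy of a Bloch wave with quasi-momentum $q$ (see~\cite[Chapter XIII]{RS}). The question is the following: {\em given a target function $b$, is there a potential whose first band is closest to $b$ in the $L^2$ sense?}

\medskip

Band widths and spectral gaps have been optimised over uniformly bounded potentials in~\cite{AS,KO}. Here only a lower bound $V\ge -B$ is imposed, so that the mass of a minimising sequence could go to infinity. Bakhta, Ehrlacher and Gontier~\cite[Theorem 2.3]{BEG} ruled this out, and obtained a measure-valued minimiser, when $b$ is continuous and increasing and $B>\frac14-b^*$, where $b^*$ is the mean of $b$. We know of no other proof of their theorem. They first show that bands of bounded energy flatten as the mass grows, starting from the positivity of the ground state, which they derive from Trudinger's Harnack inequality~\cite{Tru}. They then show that a shifted Dirac comb does better than any flat band, by using the strict monotonicity of its band and cutting $[0,1/2]$ into three regions. They conclude with a spectral convergence theorem for $H^{-1}$ potentials~\cite{HM}.

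\medskip

We keep three ideas from~\cite{BEG}: the alternative between bounded and unbounded mass, the test function obtained by subtracting its minimum from a ground state, and the Dirac comb as a competitor. The simplification comes from two observations. First, replacing {\em any} Bloch wave $u$ by $|u|-\min|u|$ does not increase the energy. The flattening then follows from the triangle inequality, without positivity, Harnack's inequality or the eigenvalue equation. Second, the band of a strong Dirac comb is a cosine to first order, so that the comparison with a flat band comes down to the sign of a single integral. This replaces the monotonicity argument and its auxiliary parameters, and it works for every $B\in\R$. As for the weak-$*$ continuity of eigenvalues, which is well known (see~\cite{HM,MZ}), the case we need follows directly from the Arzel\`a--Ascoli theorem. The proof thus uses only textbook analysis.

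\medskip

Section~\ref{sec:main} contains the setting and the main result (Theorem~\ref{thm:main}), and Section~\ref{sec:proofs} contains the proofs.

\section{First band of a Hill's operator, and main results}
\label{sec:main}

\subsection{Hill's operators with measure potentials}

Let $\Gamma:=[-\pi,\pi)$, and let $\|\cdot\|$ be the norm of $L^2(\Gamma)$. The subscript ``per'' refers to $2\pi$-periodicity. In particular, $\cM_\per^+$ is the set of non-negative periodic Borel measures $\nu$ on $\R$ with finite {\em mass} $\nu(\Gamma)$. Identifying a measure with the distribution it defines, we set, for $B\in\R$,
\[
\cV_B:=\left\{\nu-B,\quad \nu\in\cM_\per^+\right\}.
\]
For $V=\nu-B$ and $q\in[0,1/2]$, the first band $\varepsilon^V_q$ is the lowest eigenvalue of the quadratic form of $|-i\frac{d}{dx}+q|^2+V$ on $H^1_\per$. That is, $\varepsilon_q^V=E_\nu(q)-B$, where
\begin{equation}\label{eq:def}
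E_\nu(q):=\min_{v\in H^1_\per,\ \|v\|=1}\left\{\int_\Gamma|v'+iqv|^2+\int_\Gamma|v|^2\,d\nu\right\}.
\end{equation}
The minimum is attained because the embedding $H^1_\per\hookrightarrow C^0_\per$ is compact. The function $E_\nu$ is an infimum of continuous functions, hence measurable, and it satisfies
\begin{equation}\label{eq:bounds}
q^2\le E_\nu(q)\le q^2+\frac{\nu(\Gamma)}{2\pi}
\end{equation}
(expand $v$ in Fourier series for the lower bound, and take $v$ constant for the upper one).

\medskip

We shall work with the Bloch wave $u=e^{iqx}v$, which ranges over
\[
H_q:=\left\{u\in H^1_{\rm loc}(\R),\quad u(\cdot+2\pi)=e^{2\pi iq}u\right\}.
\]
For $u\in H_q$, both $|u|$ and $|u'|$ are periodic, and~\eqref{eq:def} becomes
\begin{equation}\label{eq:min}
E_\nu(q)=\min_{u\in H_q,\ \|u\|=1}Q_\nu(u),
\qquad
Q_\nu(u):=\int_\Gamma|u'|^2+\int_\Gamma|u|^2\,d\nu .
\end{equation}

\subsection{Main results}

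As in~\cite{BEG}, let $\cT$ be the set of continuous even functions on $[-1/2,1/2]$ which are (strictly) increasing on $[0,1/2]$, and let
\[
\cJ_b(V):=\int_0^{1/2}\left|b(q)-\varepsilon^V_q\right|^2dq,
\qquad
b^*:=2\int_0^{1/2}b(q)\,dq .
\]
The only property of the target that we use is
\begin{equation}\label{eq:cos}
\int_0^{1/2}b(q)\cos(2\pi q)\,dq<0 .
\end{equation}
It holds for all $b\in\cT$, since the integral equals $\int_0^{1/4}\big(b(q)-b(\tfrac12-q)\big)\cos(2\pi q)\,dq$.

\begin{theorem}\label{thm:main}
Let $b\in\cT$ or, more generally, let $b\in L^2(0,1/2)$ be a real function satisfying~\eqref{eq:cos}. For every $B\in\R$, the functional $\cJ_b$ attains its infimum on $\cV_B$.
\end{theorem}

The theorem of~\cite{BEG} is the case where $b\in\cT$ and $B>\frac14-b^*$. The compactness we need is given by the next statement, a variant of~\cite[Propositions 2.4 and 3.2]{BEG} which we prove from scratch.

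\begin{proposition}\label{prop:compact}
Let $(\nu_n)\subset\cM_\per^+$ be such that $(E_{\nu_n})$ is bounded in $L^2(0,1/2)$. Then a subsequence of $(E_{\nu_n})$ converges uniformly on $[0,1/2]$, either to $E_\nu$ for some $\nu\in\cM_\per^+$, or to a constant $c\ge\frac14$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:compact}}
\label{sec:proofs}

\subsection{Preliminary lemmas}

The first lemma bounds the oscillation of $E_\nu^{-1/2}$ in terms of the mass alone.

\begin{lemma}\label{lem:flat}
Let $\nu\in\cM_\per^+$ have mass $m>0$. Then $E_\nu>0$, and
\[
\forall p,q\in[0,1/2],\quad
\left|\frac1{\sqrt{E_\nu(p)}}-\frac1{\sqrt{E_\nu(q)}}\right|\le\sqrt{\frac{2\pi}{m}}.
\]
\end{lemma}

\begin{proof}
If $Q_\nu(u)=0$, then $u$ is constant, and this constant is zero because $m>0$. Hence $E_\nu>0$.

Let $u\in H_p$ be a minimiser for $E_\nu(p)$, and set $\alpha:=\min|u|$ and $w:=|u|-\alpha$. We have $m\alpha^2\le Q_\nu(u)=E_\nu(p)$. Since $0\le w\le|u|$ everywhere and $|w'|\le|u'|$ almost everywhere, we also have $Q_\nu(w)\le E_\nu(p)$.

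The function $w$ vanishes at both ends of some interval $[x_0,x_0+2\pi]$. Its restriction to this interval therefore extends to an element of $H_q$ with the same norm and the same energy, so that $E_\nu(q)\|w\|^2\le Q_\nu(w)\le E_\nu(p)$. By the triangle inequality,
\[
1=\|w+\alpha\|\le\|w\|+\sqrt{2\pi}\,\alpha
\le\sqrt{E_\nu(p)}\left(\frac1{\sqrt{E_\nu(q)}}+\sqrt{\frac{2\pi}{m}}\right).
\]
Divide by $\sqrt{E_\nu(p)}$, and exchange the roles of $p$ and $q$.
\end{proof}

The second lemma is the classical strong coupling limit of the Kronig--Penney model~\cite{KP}. We include the computation.

\begin{lemma}\label{lem:comb}
For $\lambda>0$, let $\mu_\lambda:=\lambda\sum_{j\in\Z}\delta_{2\pi j}$, and write $E_{\mu_\lambda}=\frac14-\frac{1}{\lambda}g_\lambda$. Then, uniformly on $[0,1/2]$,
\[
g_\lambda(q)\xrightarrow[\lambda\to\infty]{}\frac{1+\cos(2\pi q)}{2\pi}.
\]
\end{lemma}

\begin{proof}
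The test function $\sin(x/2)\in H_{1/2}$ and the lower bound in~\eqref{eq:bounds} give $E_{\mu_\lambda}(1/2)=1/4$. By Lemma~\ref{lem:flat}, $k:=\sqrt{E_{\mu_\lambda}(q)}$ tends to $1/2$ as $\lambda\to\infty$, uniformly in $q$.

The Euler--Lagrange equation for a minimiser $u\in H_q$ says that $-u''=k^2u$ outside $2\pi\Z$, and that $u'(0^+)-u'(0^-)=\lambda u(0)$. The non-zero vector $(u,u')(0^-)$ is thus sent to $(u,u')(2\pi^-)=e^{2\pi iq}(u,u')(0^-)$ by the matrix
\[
\begin{pmatrix}\cos(2\pi k)&k^{-1}\sin(2\pi k)\\-k\sin(2\pi k)&\cos(2\pi k)\end{pmatrix}
\begin{pmatrix}1&0\\ \lambda&1\end{pmatrix}.
\]
This matrix has determinant $1$, so its eigenvalues are $e^{\pm2\pi iq}$. Taking the trace, we get
\[
\lambda\,\frac{\sin(2\pi k)}{k}=2\cos(2\pi q)-2\cos(2\pi k).
\]
As $k\to1/2$, we have $k^{-1}\sin(2\pi k)=(4\pi+o(1))(\frac14-k^2)$. Therefore $(4\pi+o(1))\,g_\lambda(q)=2\cos(2\pi q)+2+o(1)$, uniformly in $q$.
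\end{proof}

\subsection{Proof of Proposition~\ref{prop:compact}}

After an extraction, the masses $m_n:=\nu_n(\Gamma)$ either tend to infinity or stay bounded.

\medskip

Suppose that $m_n\to\infty$. The $L^2$ bound provides $C>0$ and points $p_n$ with $E_{\nu_n}(p_n)\le C$. Since $E_{\nu_n}(1/2)\ge1/4$, Lemma~\ref{lem:flat} gives
\[
C^{-1/2}\le E_{\nu_n}(p_n)^{-1/2}\le2+\sqrt{2\pi/m_n}.
\]
Along a subsequence, $E_{\nu_n}(p_n)^{-1/2}$ has a limit $\ell\in(0,2]$. By Lemma~\ref{lem:flat} again, $E_{\nu_n}^{-1/2}\to\ell$ uniformly. Hence $E_{\nu_n}$ converges uniformly to $c:=\ell^{-2}\ge1/4$.

\medskip

Suppose now that $(m_n)$ is bounded. By weak-$*$ compactness of measures on the circle, there is $\nu\in\cM_\per^+$ such that, along a subsequence, $\int_\Gamma\phi\,d\nu_n\to\int_\Gamma\phi\,d\nu$ for all $\phi\in C^0_\per$. Let $K\subset C^0_\per$ be the set of all densities $|u|^2$, where $u$ is a minimiser in~\eqref{eq:min} for some $q$ and for one of the measures $\nu,\nu_1,\nu_2,\dots$ By~\eqref{eq:bounds}, these minimisers are bounded in $H^1(-\pi,\pi)$, hence in $C^{0,1/2}([-\pi,\pi])$. So $K$ is relatively compact, by the Arzel\`a--Ascoli theorem. Using a minimiser for $\nu$ as a test function for $\nu_n$, and conversely, we obtain
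\[
\sup_{q\in[0,1/2]}\left|E_{\nu_n}(q)-E_\nu(q)\right|
\le\sup_{\phi\in K}\left|\int_\Gamma\phi\,d(\nu_n-\nu)\right|.
\]
The right-hand side tends to $0$, because a bounded sequence of linear forms which converges pointwise converges uniformly on compact sets. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Set $f:=b+B$, so that $\cJ_b(\nu-B)=\int_0^{1/2}(f-E_\nu)^2$, and let $I:=\inf_{\cV_B}\cJ_b$. The bands of a minimising sequence are bounded in $L^2(0,1/2)$, so Proposition~\ref{prop:compact} applies. If the limit is some $E_\nu$, then $\nu-B$ is a minimiser and we are done.

\medskip

Otherwise, $I=\int_0^{1/2}(f-c)^2$ for a constant $c\ge\frac14$. Let $a:=\max\{c,\,b^*+B\}$. This constant is at least as close as $c$ to the mean $b^*+B$ of $f$, so that $\int_0^{1/2}(f-a)^2\le I$. Since $a\ge\frac14$, the potential
\[
W_\lambda:=\mu_\lambda+\left(a-\tfrac14\right)-B
\]
belongs to $\cV_B$, and its first band is $a-B-g_\lambda/\lambda$. From $\cJ_b(W_\lambda)\ge I$, we deduce
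\[
0\le\lambda\left(\cJ_b(W_\lambda)-\int_0^{1/2}(f-a)^2\right)
=2\int_0^{1/2}(f-a)\,g_\lambda+\frac1\lambda\int_0^{1/2}g_\lambda^2 .
\]
Letting $\lambda\to\infty$ and using Lemma~\ref{lem:comb}, we find
\[
0\le\int_0^{1/2}\big(f(q)-a\big)\big(1+\cos(2\pi q)\big)\,dq
=\frac{b^*+B-a}{2}+\int_0^{1/2}b(q)\cos(2\pi q)\,dq .
\]
On the right, the first term is non-positive by the choice of $a$, and the second is negative by~\eqref{eq:cos}. This contradiction proves the theorem. \qed

\end{document}
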